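# Natural Gradient Descent in Wide Neural Networks Needs Fisher Blocks Only as Large as the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent (NGD) is usually run with a block approximation of the Fisher information matrix. Karakida and Osawa showed that, in deep networks of width $M\to\infty$, layer-wise approximations with a positive definite coupling between layers train as fast as exact NGD. They also treated unit-wise blocks and asked whether smaller ones could do the same. We show that the critical block size is exactly the number $N$ of training samples, independently of the width and of the number of outputs. For analytic activations and at least two hidden layers, blocks of $N$ parameters with suitable damping reproduce the training dynamics of exact NGD. On some data sets, no partition into blocks of at most $N-1$ parameters has the required isotropy. We also extend the layer-wise theorem, including its formula for test predictions, to blocks of polylogarithmic size and to indefinite or singular couplings. In particular, the block tri-diagonal approximation converges at every depth.

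## 1 Introduction

NGD [2] preconditions the gradient by the inverse of the Fisher information matrix (FIM). Practical algorithms discard most entries of this matrix, so it is natural to ask how many can be discarded without slowing down training.

Karakida and Osawa [1] studied this question through the neural tangent kernel (NTK) [3, 4]. They identified an *isotropic condition* under which all components of the training error decay at the same rate, as they do in exact NGD. Their main result [1, Theorem 4.1] verifies it for layer-wise approximations. There, a block holds up to order $M^2$ parameters, and the layers are coupled by a positive definite matrix $\Sigma$. They also considered unit-wise blocks, of size of order $M$, for a single output. Since entry-wise approximations were not isotropic in their experiments, they asked for an isotropic approximation between the entry-wise and the unit-wise one.

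In this paper, we strengthen their theorem and answer this question with the optimal block size.

First, we replace positive definiteness of $\Sigma$ by solvability of $\Sigma w=\mathbf 1$, which is necessary for the zero damping limit to exist. At the same time, we allow the layers to be cut into pieces of size barely above $\log^2M$. Zero damping is still permitted, and the test predictions remain explicit (Theorem 4.1).

Second, with a small damping term, we reduce the blocks to $N$ parameters (Theorem 5.1 and Corollary 5.2). With $C$ outputs, such a block reaches only $N$ of the $CN$ directions in function space. Isotropy then results from averaging over the units.

Third, we show that $N$ cannot be replaced by $N-1$, even if the partition and the damping are chosen after seeing the initialization (Theorem 5.4).

## 2 Related work

Zhang et al. [5] and Cai et al. [6] proved fast convergence of NGD in wide shallow networks. Later analyses include stochastic Gauss–Newton methods [7] and Newton's method [8]. These works do not address the smallest admissible block. Ishikawa and Karakida [10] showed that the damping of K-FAC and Shampoo should follow the width-dependent scale of the preconditioner. The same principle determines our damping.

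The closest result for small blocks is due to Bahamou et al. [9]. They prove linear convergence of a mini-block Fisher method, assuming that every block has a positive definite Gram matrix and that the Jacobian is stable relative to the least eigenvalue of these matrices. With $K$ blocks, that eigenvalue is $O(1/K)$ in our setting. It is zero for blocks inside a unit when $C>1$. We need neither assumption, and we obtain the dynamics themselves.

For linear models, it is well known that a block-diagonal step acts as a sum of projections. Hellkvist et al. [11] study this iteration, including blocks with more parameters than samples. Expected projections also govern sketch-and-project methods [12]. In a deep network, the blocks are dependent, may be nearly singular, and move during training.

Our general convergence argument follows [1, 4]. We control the Jacobian through the largest backpropagated entry, as in [13], and treat gradient independence by Gaussian conditioning, as in [14]. Positivity of the limiting kernels is known [3, 15]. We prove the versions of these tools that we need.

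## 3 Preliminaries

### 3.1 Networks and kernels

As in [1], we consider

$$u_l=\frac{\sigma_w}{\sqrt{M_{l-1}}}W_lh_{l-1}+\sigma_bb_l,\qquad h_l=\phi(u_l),\qquad l=1,\dots,L,$$

with $L\ge2$, input $h_0=x\in\mathbb R^{M_0}$ and output $f=u_L\in\mathbb R^C$, so that $M_L=C$. The $P$ parameters $\theta$ are initialized independently from $\mathcal N(0,1)$. We let $M\to\infty$, with $M_l/M$ tending to a positive constant in each hidden layer. The numbers $L,C,M_0$, $\sigma_w>0$, $\sigma_b\ge0$, the training samples $(x_n,y_n)_{n\le N}$ and a finite list $x'$ of test inputs are fixed.

**Assumption 1.** *The activation $\phi$ is differentiable and not a polynomial, and $\phi'$ is bounded and Lipschitz.*

**Assumption 2.** *The $x_n$ are distinct unit vectors. If $\sigma_b=0$, no two are antipodal.*

The smoothness hypotheses are those of [4], on which [1] relies. The limiting kernels are defined by $A_0(x,x')=x^\top x'/M_0$, $B_L\equiv1$ and

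$$Q_l=\sigma_w^2A_{l-1}+\sigma_b^2,\qquad A_l=\mathbb E[\phi(u)\phi(u)^\top],\qquad B_l=\sigma_w^2\,\mathbb E[\phi'(u)\phi'(u)^\top]\odot B_{l+1},$$

where $u\sim\mathcal N(0,Q_l)$ and $\odot$ is the entry-wise product. A kernel without arguments is evaluated on the training inputs. We put $\gamma_l=\Pr(\phi'(u(x_n))\ne0)>0$, which does not depend on $n$.

With $d_{l,i}(x)=\sqrt{M_l}\,\partial f(x)/\partial u_{l,i}\in\mathbb R^C$, we have

$$\frac{\partial f(x)}{\partial W_{l,ij}}=\frac{\sigma_w\,d_{l,i}(x)\,h_{l-1,j}(x)}{\sqrt{M_lM_{l-1}}},\qquad \frac{\partial f(x)}{\partial b_{l,i}}=\frac{\sigma_b\,d_{l,i}(x)}{\sqrt{M_l}}.\tag{1}$$

A *tile* $\mathcal I\times\mathcal T$ of layer $l$ is the set of weights $W_{l,ij}$ with $i\in\mathcal I$ and $j\in\mathcal T$. Its *area* is $|\mathcal I||\mathcal T|/(M_lM_{l-1})$.

We write w.h.p. for probability tending to one. Limits of random quantities are in probability. The symbol $\lesssim$ hides constants independent of $M$, and $\|\cdot\|$ is the Euclidean or spectral norm.

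### 3.2 NGD and the isotropic condition

Let $f_t,y\in\mathbb R^{CN}$ collect the training outputs and labels, and let $J_t$ be the Jacobian. For the mean squared error and an approximate FIM $G_t$ with damping $\rho$, the update is

$$\theta_{t+1}=\theta_t-\eta\,G_t^{-1}J_t^\top(f_t-y)/N.$$

At $\rho=0$ we use the pseudo-inverse. Set $\bar\Theta=J_0G_0^{-1}J_0^\top/N$. The isotropic condition of [1] is $\bar\Theta=\alpha I$.

For $0<c<2$, we say that training *converges isotropically with step $c$* if

$$\|f_t-y\|\le(|1-c|+o_P(1))^t\|f_0-y\|\ \text{ for all }t,\qquad \sup_t\|f_t-y-(1-c)^t(f_0-y)\|\to0.\tag{2}$$

The inequality is required w.h.p., with an $o_P(1)$ term independent of $t$. These are the dynamics of exact NGD with learning rate $c$.

## 4 Layer-wise Fisher information

Fix a set $\mathcal L$ of layers and a symmetric matrix $\Sigma$ indexed by $\mathcal L$. Before initialization, choose $K$ disjoint sets of parameters, called *pieces*, in each layer of $\mathcal L$. Only these parameters are trained. Let $S_k$ be the block diagonal matrix formed by the Jacobians of the $k$-th pieces of the layers. We consider

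$$G=\bigoplus_{k=1}^K\frac1NS_k^\top(\Sigma\otimes I_{CN})S_k+\rho I\tag{3}$$

in two cases.

* **Whole layers.** Here $K=1$ and each piece is a layer with its biases. Put $\Theta_l=(B_l\odot Q_l)\otimes I_C/N$.
* **Tiles.** Each piece is a tile of area $(1+o(1))/K$ with $|\mathcal I|/\log M\to\infty$ and $|\mathcal T|/\log M\to\infty$, uniformly over pieces. As exceptions, $\mathcal T$ consists of all inputs if $l=1$, and $\mathcal I$ of all outputs if $l=L$. Put $\Theta_l=\sigma_w^2(B_l\odot A_{l-1})\otimes I_C/N$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2. In either case, let $\rho\ge0$ and $K\rho\to0$.*

*(a) Suppose that $\Sigma w=\mathbf 1$ has a solution, and put $\alpha_\Sigma=\mathbf 1^\top w$. If $K\alpha_\Sigma\eta=c\in(0,2)$, then NGD with (3) converges isotropically with step $c$. Uniformly in $t$,*

$$f_t(x')=f_0(x')+\frac{1-(1-c)^t}{\alpha_\Sigma}\sum_{l\in\mathcal L}\Theta_l(x',x)\Theta_l^{-1}X_l\,(y-f_0)+o_P(1).\tag{4}$$

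*The $CN\times CN$ matrices $X_l$ form the unique solution of*

$$\sum_m\Sigma_{lm}X_m=I\quad(l\in\mathcal L),\qquad \sum_lv_l\Theta_l^{-1}X_l=0\quad(v\in\ker\Sigma).\tag{5}$$

*(b) If $\Sigma w=\mathbf 1$ has no solution and $\rho>0$, then $\rho\bar\Theta$ tends to a positive definite matrix. Thus $\bar\Theta/K$ diverges in the zero damping limit.*

The proof is in Section B. For invertible $\Sigma$, we have $X_l=(\Sigma^{-1}\mathbf 1)_lI$. The main theorem of [1] is the case in which all layers are trained whole, $\Sigma\succ0$ and $\rho=0$. For $\Sigma=\mathbf 1\mathbf 1^\top$, we get $X_l=\Theta_l(\sum_m\Theta_m)^{-1}$, so exact NGD is a special case as well.

The predictor (4) for tiles does not depend on $K$. With all layers trained, one can take any $K=o(M/\log M)$. If $\sigma_b=0$, the predictor then equals that of whole layers. With $\mathcal L=\{2,\dots,L-1\}$, one can take any perfect square $K=o(M^2/\log^2M)$.

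### 4.1 Banded case

**Corollary 4.2.** *Let $\mathcal L=\{1,\dots,L\}$, and let $\Sigma_{lm}=1$ for $|l-m|\le r$ and $\Sigma_{lm}=0$ otherwise. Then Theorem 4.1(a) applies at every depth, with $\alpha_\Sigma=\lceil L/(2r+1)\rceil$.*

*Proof.* Cover $\{1,\dots,L\}$ by $\lceil L/(2r+1)\rceil$ consecutive integer intervals of length $2r+1$, overhanging by at most $r$ at each end. Their centers lie in $\{1,\dots,L\}$, and every layer is within distance $r$ of exactly one center. The indicator vector of the centers therefore solves $\Sigma w=\mathbf 1$. ∎

The tri-diagonal case is $r=1$. This matrix is called positive definite for $L\not\equiv2\pmod3$ in [1, Lemma 4.3], but its leading $3\times3$ minor is $-1$. It is thus outside the hypothesis of their theorem for every $L\ge3$. Corollary 4.2 confirms their values of $\alpha$ and also covers the singular depths $L\equiv2\pmod3$.

In particular, singularity of $\Sigma$ does not by itself cause the instability reported for $L=5$ in [1]. We have not repeated that experiment.

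## 5 Fisher information in blocks smaller than a unit

Partition all the parameters into $K$ blocks with Jacobians $J_{(k)}$, and let

$$G=\bigoplus_{k=1}^K\frac1NJ_{(k)}^\top J_{(k)}+\rho I.\tag{6}$$

Fix $\kappa>0$. We call a block *regular* if it has the following two properties.

* It is a tile $\mathcal I\times\mathcal T$ of area at least $\kappa/K$ in a layer $l\le L-1$, possibly together with the biases of $\mathcal I$.
* If $l\ge2$, then $|\mathcal T|\ge N$. If $l=1$, then $\mathcal T$ consists of all inputs and the $x_n$ are linearly independent.

For a regular block $k$, put
$$a_k=\frac1C\,\mathbb E\min\{C,\ \mathrm{Binomial}(|\mathcal I|,\gamma_l)\}.$$

**Theorem 5.1.** *Suppose Assumptions 1 and 2. Let the partition be chosen before initialization, with all but $o(K)$ blocks regular. Assume either that $\phi$ is real analytic, or that $|\mathcal T|\to\infty$ uniformly over regular blocks with $l\ge2$. Let $\alpha$ be the sum of $a_k$ over the regular blocks, and suppose that*

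$$\alpha\eta\to c\in(0,2),\qquad K\rho\to0,\qquad K\rho\,(M/\log M)^{1/4}\to\infty.\tag{7}$$

*Then $\bar\Theta/\alpha\to I$, and NGD with (6) converges isotropically with step $c$. Its test outputs differ from those of the linearized model by $o_P(1)$, uniformly in $t$.*

The proof is in Section C.

### 5.1 Blocks of size $N$

**Corollary 5.2.** *Let $L\ge3$ and let $\phi$ be analytic. Divide the incoming weights of each unit in layers $2,\dots,L-1$ into as many groups of exactly $N$ as possible. Make every remaining parameter a block by itself. Then NGD with*
$$\eta=cCN/P,\qquad \rho=M^{-e},\qquad 2<e<9/4,$$
*converges isotropically with step $c$.*

Indeed, only $O(M)$ parameters remain, $K=(1+o(1))P/N$, and $a_k=1/C$. This covers tanh, erf, softplus and GELU, with any number of outputs and any input dimension. The approximate FIM has at most $NP=O(M^2)$ nonzero entries. The unit-wise and layer-wise ones have order $M^3$ and $M^4$.

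### 5.2 Unit-wise case

**Corollary 5.3.** *Let each block consist of the incoming weights and the bias of one unit, and let the $x_n$ be linearly independent. With $\rho=M^{-e}$, $1<e<5/4$, NGD converges isotropically with step $c$ for*
$$\eta=c/\alpha,\qquad\alpha=\frac1C\sum_{l<L}\gamma_lM_l.$$

This extends [1, Theorem 5.1] from $C=1$ to all $C$. It also corrects the damping range $0<e<1/12$ stated there. For any $e<1$ and $\eta=O(1/M)$, the bound $G\succeq\rho I$ gives $\|\theta_1-\theta_0\|=O_P(M^{e-1})$. By Lemma A.2, $f_1-f_0\to0$, so (2) fails in that range.

### 5.3 Blocks smaller than $N$

**Theorem 5.4.** *Let $L\ge3$, $M_0\ge2$, $N\ge2$ and $\varepsilon>0$. Let $\phi$ be analytic and satisfy Assumption 1. For each statement below, there are $N$ inputs satisfying Assumption 2 for which it holds.*

*(a) For all large $M$, with probability at least $1-\varepsilon$,*
$$\lambda_{\min}(\bar\Theta)\le\Big(\frac{b-1}{N-1}+\varepsilon\Big)\lambda_{\max}(\bar\Theta)$$
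*simultaneously for all $\rho\ge0$, all $b<N$ and all partitions into blocks of at most $b$ parameters.*

*(b) Take any sequence of partitions, chosen before initialization, in which each block has at most $N-1$ parameters and belongs to one unit. For all large $M$, with probability at least $1-\varepsilon$, we have $\lambda_{\min}(\bar\Theta)\le\varepsilon\lambda_{\max}(\bar\Theta)$ for all $\rho\ge0$.*

The proof is in Section D. Part (a) shows that the block size in Corollary 5.2 is optimal. By part (b), removing one weight from each group changes the worst-case condition number from $1$ to infinity.

Isotropy is also necessary for the dynamics (2). For any partition, $\eta=O(1/K)$ and damping as in (7), Lemma A.2 and (S.7) give
$$f_1-y=(I-\eta\bar\Theta)(f_0-y)+o_P(1).$$
The matrix $\bar\Theta$ does not depend on $y$. Comparing $y=0$ with the coordinate vectors shows that (2) holds for all labels only if $\eta\bar\Theta\to cI$.

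## 6 Conclusion and future directions

In wide deep networks, the block size needed to match exact NGD on every data set is the sample size. Polylogarithmic blocks also retain zero damping and the explicit layer-wise predictor.

Our results concern fixed $N$, $C$ and $L$ and smooth activations. They count entries of the FIM and do not claim a faster implementation. Open directions include ReLU networks, a closed form for the test predictor at block size $N$, and the smallest admissible damping in (7).

# Supplementary Materials

## A Dynamics of NGD: General formulation

Put $\epsilon_M=\sqrt{\log M/M}$.

### A.1 The network near initialization

**Lemma A.1.** *For $1\le l<L$, the matrices $A_l$ and $B_l$ are positive definite. So are all $\Theta_l$ of Section 4. If $\phi$ is analytic, then $\gamma_l=1$, and $N$ independent copies of $\phi(u)$, $u\sim\mathcal N(0,Q_l)$, are almost surely linearly independent.*

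*Proof.* Write $u(x_n)=z_n^\top\xi$ with $\xi$ standard Gaussian. The $z_n$ are nonzero and pairwise non-parallel. This follows from Assumption 2 for $l=1$, and inductively from $Q_l\succ0$ for $l\ge2$.

Let $\psi$ be $\phi$ or $\phi'$. Suppose that $\sum_nc_n\psi(z_n^\top\xi)$ vanishes identically, with $c_1\ne0$, say. For $n\ge2$, choose $v_n\perp z_n$ with $v_n^\top z_1=1$. Differentiating along $v_2,\dots,v_N$ in the sense of distributions gives $\psi^{(N-1)}=0$, contrary to Assumption 1. By continuity, $\mathbb E[\psi(u)\psi(u)^\top]\succ0$.

The entry-wise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. This gives the claims for $B_l$ and $\Theta_l$.

Finally, a nonzero analytic function vanishes only on a null set. For analytic $\phi$, it follows that $\gamma_l=1$ and that $\phi(u)$ almost surely avoids any given hyperplane through the origin. ∎

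**Lemma A.2.** *W.h.p., on all training and test inputs and for all $\theta$ with $R=\|\theta-\theta_0\|\le\sqrt M$,*
$$\|\Delta h_l\|\lesssim R,\qquad\sum_i\|\Delta d_{l,i}\|^2\lesssim R^2\log M,\qquad\|J(\theta)\|_F\lesssim1,\qquad\|\Delta J\|_F\lesssim\epsilon_MR.$$
*Here $\Delta$ denotes the change from $\theta_0$ to $\theta$.*

*Proof.* W.h.p., $\|W_l\|,\|b_l\|\lesssim\sqrt M$ at initialization, and hence throughout the ball. Forward induction gives $\|h_l\|\lesssim\sqrt{M_l}$ for $l<L$, and $\|\Delta u_l\|,\|\Delta h_l\|\lesssim R$.

Let $\delta_l=\partial f/\partial u_l$ and $g_l=\partial f/\partial h_l$, viewed as $M_l\times C$ matrices. Then
$$\delta_L=I,\qquad g_l=\sigma_wW_{l+1}^\top\delta_{l+1}/\sqrt{M_l},\qquad\delta_l=\operatorname{diag}(\phi'(u_l))\,g_l,$$
so $\|\delta_l\|_F\lesssim1$.

At initialization, $g_l=M^{-1/2}\Omega W_L^\top$, where $\Omega$ is independent of $W_L$ and $\|\Omega\|\lesssim1$ w.h.p. A Gaussian union bound shows that all entries of $g_l(\theta_0)$ are $O(\epsilon_M)$ w.h.p. Now
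$$\Delta\delta_l=\operatorname{diag}(\Delta\phi'(u_l))\,g_l(\theta_0)+\operatorname{diag}(\phi'(u_l(\theta)))\,\Delta g_l$$
gives $\|\Delta\delta_l\|_F\lesssim\epsilon_MR+R/\sqrt M+\|\Delta\delta_{l+1}\|_F$. Hence $\|\Delta\delta_l\|_F\lesssim\epsilon_MR$. The bounds on $J$ follow from (1). ∎

Below, $u_{l,i}$, $h_{l,i}$ and $d_{l,i}$ are the vectors of initial values over all inputs under consideration, and the kernels are evaluated on those inputs. The product $\circ$ multiplies the $C$ entries belonging to an input by the scalar belonging to that input.

**Lemma A.3.** *Fix $1\le l<L$, and put $V_l=\sigma_w^2B_{l+1}\otimes I_C$. On an enlarged probability space, there are independent standard Gaussian vectors $\xi_i,\zeta_i$ $(i\le M_l)$ such that*
$$u_{l,i}=\hat Q^{1/2}\xi_i,\qquad d_{l,i}=\phi'(u_{l,i})\circ(\hat V^{1/2}\zeta_i+e_i),\tag{S.1}$$
*where $\hat Q\to Q_l$, $\hat V\to V_l$ and $\sum_i\|e_i\|^2=O_P(1)$. The family $(\xi_i)$ is independent of $\hat Q$, and $(\zeta_i)$ is independent of $(\hat Q,\hat V,(\xi_i))$.*

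*Moreover, put $\tilde u_{l,i}=Q_l^{1/2}\xi_i$, $\tilde h_{l,i}=\phi(\tilde u_{l,i})$ and $\tilde d_{l,i}=\phi'(\tilde u_{l,i})\circ V_l^{1/2}\zeta_i$. These are i.i.d. in $i$, and*
$$\sum_i\big(\|h_{l,i}-\tilde h_{l,i}\|^2+\|d_{l,i}-\tilde d_{l,i}\|^2\big)=o_P(M).\tag{S.2}$$

*Proof.* Given the earlier layers, the $u_{l,i}$ are i.i.d. centered Gaussian with covariance
$$\hat Q=\frac{\sigma_w^2}{M_{l-1}}\sum_jh_{l-1,j}h_{l-1,j}^\top+\sigma_b^2\mathbf 1\mathbf 1^\top.$$
This gives the $\xi_i$, using auxiliary Gaussians if $\hat Q$ is singular. We have $\|h_{l,i}-\tilde h_{l,i}\|\lesssim\|\hat Q^{1/2}-Q_l^{1/2}\|\|\xi_i\|$. Forward induction and the law of large numbers prove $\hat Q\to Q_l$ and the first half of (S.2).

For the backward pass, write $W=W_{l+1}$. Let the columns of $H$ be an orthonormal basis of the span of the vectors $h_l(x)\in\mathbb R^{M_l}$. Their number is bounded. Take an independent copy $W'$ of $W$ and set
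$$\tilde W=W(I-HH^\top)+W'HH^\top.$$
Condition on $WH$, on all parameters other than $W$, and on the $\xi_i$. This determines the forward pass and $\delta_{l+1}$, while $\tilde W$ still has independent standard Gaussian entries. Furthermore,
$$\sqrt{M_l}\,g_l=\sigma_w\tilde W^\top\delta_{l+1}+\sigma_wH(WH-W'H)^\top\delta_{l+1}.$$
The rows of the first term, collected over the inputs, are conditionally i.i.d. Gaussian with covariance $\hat V=\sigma_w^2M_{l+1}^{-1}\sum_id_{l+1,i}d_{l+1,i}^\top$. This gives the $\zeta_i$.

The rows of the second term are the $e_i$. By independence, $(W'H)^\top\delta_{l+1}=O_P(1)$. If $l+1=L$, then $WH$ has bounded dimensions and is $O_P(1)$. Otherwise $\delta_{l+1}=M^{-1/2}\Omega W_L^\top$, where $\|\Omega\|=O_P(1)$ and $(\Omega,WH)$ is independent of $W_L$. Taking the second moment over $W_L$ gives
$$\|(WH)^\top\delta_{l+1}\|_F=O_P(M^{-1/2}\|WH\|_F)=O_P(1).$$
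Thus $\sum_i\|e_i\|^2=O_P(1)$.

Finally,
$$\|d_{l,i}-\tilde d_{l,i}\|\lesssim\|\hat Q^{1/2}-Q_l^{1/2}\|\|\xi_i\|\|\zeta_i\|+\|\hat V^{1/2}-V_l^{1/2}\|\|\zeta_i\|+\|e_i\|.$$
We have $\hat V=V_l$ for $l=L-1$, and $\mathbb E[\tilde d_{l,i}\tilde d_{l,i}^\top]=B_l\otimes I_C$. Backward induction and the law of large numbers complete the proof. ∎

### A.2 Global convergence and linearization

Write the update as $\theta_{t+1}=\theta_t-U(\theta_t)r_t$, where $r_t=f_t-y$ and $U=\eta G^{-1}J^\top/N$. Rows of $U$ belonging to untrained parameters are zero. Put $U_0=U(\theta_0)$. The linearized model is
$$f^{\rm lin}_t(x')=f_0(x')-J_0(x')U_0\sum_{s<t}(I-J_0U_0)^sr_0.\tag{S.3}$$

**Condition 1.** *$J_0U_0\to cI$ for some $c\in(0,2)$.*

**Condition 2.** *There is a deterministic $\Lambda=\Lambda_M\ge1$ with $\Lambda^4\epsilon_M\to0$ such that, for every fixed $R$, w.h.p.*
$$\|U(\theta)\|\le\Lambda,\qquad\|U(\theta)-U_0\|\le\Lambda^2\|J(\theta)-J_0\|_F\qquad\text{whenever }\|\theta-\theta_0\|\le R\Lambda.$$

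**Theorem A.4.** *Conditions 1 and 2 imply (2) and $\sup_t\|f_t(x')-f_t^{\rm lin}(x')\|\to0$.*

*Proof.* Since $r_0=O_P(1)$, it suffices to work on the event $\|r_0\|\le R_0$ for an arbitrary fixed $R_0$. Put $q=(1+|1-c|)/2$ and $R=R_0/(1-q)$.

Suppose $\|r_s\|\le q^sR_0$ for $s\le t$. Summing the step lengths shows successively that $\theta_1,\dots,\theta_{t+1}$ lie within $R\Lambda$ of $\theta_0$. Let $\bar J_t$ be the average of $J$ over the segment from $\theta_t$ to $\theta_{t+1}$. By Lemma A.2 and Condition 2, on both training and test inputs,
$$\|\bar J_tU(\theta_t)-J_0U_0\|\lesssim\Lambda^3\epsilon_M.\tag{S.4}$$
Since $r_{t+1}=(I-\bar J_tU(\theta_t))r_t$, we get
$$\|r_{t+1}\|\le\big(|1-c|+\|J_0U_0-cI\|+O(\Lambda^3\epsilon_M)\big)\|r_t\|.$$
The factor is independent of $t$ and at most $q$ w.h.p. This closes the induction and proves the inequality in (2).

Telescoping the matrix products gives
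$$\|r_t-(1-c)^tr_0\|\le tq^{t-1}o_P(1),\qquad\|r_t-(I-J_0U_0)^tr_0\|\lesssim tq^{t-1}\Lambda^3\epsilon_M.$$
The first bound completes (2). By the second bound and (S.4), the $t$-th increments of $f_t(x')$ and $f_t^{\rm lin}(x')$ differ by $O((q^t+tq^{t-1})\Lambda^4\epsilon_M)$. Summing over $t$ finishes the proof. ∎

## B Layer-wise NGD

### B.1 Kernels of the pieces

Put $\hat S_k=\sqrt KS_k$.

**Lemma B.1.** *For fixed $R$, uniformly over $k$ and $\|\theta-\theta_0\|\le R$,*
$$\hat S_k(x')\hat S_k(x)^\top/N\to\operatorname{diag}(\Theta_l(x',x))_{l\in\mathcal L}.$$
*This includes the case $x'=x$.*

*Proof.* By (1), it suffices to show, uniformly over the pieces, that
$$\frac1{|\mathcal T|}\sum_{j\in\mathcal T}h_{l-1,j}h_{l-1,j}^\top\to A_{l-1},\qquad\frac1{|\mathcal I|}\sum_{i\in\mathcal I}d_{l,i}d_{l,i}^\top\to B_l\otimes I_C.$$
The first relation is an identity for $l=1$, and the second for $l=L$. In the other cases we use (S.1).

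Given $\hat Q$, which is bounded w.h.p., the vectors $\phi(u_{l,i})$ are i.i.d. and sub-Gaussian, and so are the vectors $\phi'(u_{l,i})$. Their conditional second moments converge to those under $\mathcal N(0,Q_l)$.

Given $(\hat Q,\hat V,(\xi_i))$, the vectors $\phi'(u_{l,i})\circ\hat V^{1/2}\zeta_i$ are independent Gaussians. Their covariances are $\big(\phi'(u_{l,i})\phi'(u_{l,i})^\top\otimes\mathbf 1\mathbf 1^\top\big)\odot\hat V$, and are bounded w.h.p.

For each of these three families, Bernstein's inequality applies to the empirical second moment over $m$ indices. A fixed deviation from the conditional mean has probability $e^{-\Omega(m)}$. There are $O(M^2)$ index sets, each with $m/\log M\to\infty$, so a union bound applies. The $e_i$ are negligible because $\sum_i\|e_i\|^2=O_P(1)$. This proves both relations at $\theta_0$.

By Lemma A.2, moving to $\theta$ changes the vectors by a total squared norm $O(\log M)$. This is negligible compared with $m$. ∎

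### B.2 Proof of Theorem 4.1

Let $\hat\Sigma=\Sigma\otimes I_{CN}$, $E=\mathbf 1\otimes I_{CN}$ and $\nu=K\rho$. Let $\Pi$ be the orthogonal projection onto $\ker\hat\Sigma$. For $D\succ0$, define
$$\mathcal M(\nu,D)=\hat\Sigma+\Pi D^{-1}+\nu(I-\Pi)D^{-1}.$$

The matrix $\mathcal M(0,D)$ is invertible. Indeed, suppose $\mathcal M(0,D)v=0$. The orthogonal vectors $\hat\Sigma v$ and $\Pi D^{-1}v$ then both vanish. Hence $v=\Pi v$ and $v^\top D^{-1}v=0$, so $v=0$.

It follows that $\mathcal M^{-1}$ is smooth on a fixed compact convex neighborhood of $(0,D_\infty)$, where $D_\infty=\operatorname{diag}(\Theta_l)\succ0$. Put $D_k=\hat S_k\hat S_k^\top/N$. By Lemma B.1, w.h.p. every $(\nu,D_k)$ lies in this neighborhood, for all $\|\theta-\theta_0\|\le R$.

For $\nu>0$ we have $\mathcal M=(I-\Pi+\nu^{-1}\Pi)(\hat\Sigma+\nu D^{-1})$. Therefore
$$X(\nu,D):=(\hat\Sigma+\nu D^{-1})^{-1}E=\mathcal M(\nu,D)^{-1}\big((I-\Pi)E+\nu^{-1}\Pi E\big).\tag{S.5}$$

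The $k$-th block of $G$ is $(\hat S_k^\top\hat\Sigma\hat S_k/N+\nu I)/K$. It is invertible because $\hat\Sigma D_k+\nu I$ is. The corresponding Jacobian is $E^\top\hat S_k/\sqrt K$. The push-through identity gives
$$U_{(k)}=\frac{\eta\sqrt K}N\hat S_k^\top D_k^{-1}X(\nu,D_k),\qquad\bar\Theta=\sum_kE^\top X(\nu,D_k).\tag{S.6}$$

**(a)** Here $\Pi E=0$, so $X=\mathcal M^{-1}E$ extends smoothly to $\nu=0$. For a symmetric matrix $F$, a finite limit of $(F+\rho I)^{-1}v$ as $\rho\to0$ equals $F^+v$. Hence (S.6) also holds at $\rho=0$.

At $\nu=0$, the equation $\mathcal MX=E$ splits into $\hat\Sigma X=E$ and $\Pi D^{-1}X=0$. For $D=D_\infty$, these are the equations (5), which thus have a unique solution. For every $D$,
$$E^\top X(0,D)=(w\otimes I)^\top\hat\Sigma X(0,D)=(w\otimes I)^\top E=\alpha_\Sigma I.$$
So $\eta\bar\Theta=cI+O(\nu)$, which is Condition 1.

On the neighborhood above, $\hat S\mapsto\hat S^\top D^{-1}X(\nu,D)$ is bounded and Lipschitz in Frobenius norm. Since $|\eta|K$ is constant, (S.6) gives
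$$\|U\|_F^2\lesssim\eta^2K^2\lesssim1,\qquad\|\Delta U\|_F^2\lesssim\eta^2K^2\sum_k\|\Delta S_k\|_F^2\lesssim\|\Delta J\|_F^2.$$
The constants do not depend on $R$, so Condition 2 holds with constant $\Lambda$.

Theorem A.4 now gives (2). By Lemma B.1 and (S.6),
$$J_0(x')U_0\to\frac c{\alpha_\Sigma}\sum_l\Theta_l(x',x)\Theta_l^{-1}X_l.$$
Substitution into (S.3) gives (4).

**(b)** Now $\Pi E=v\otimes I$ for some $v\ne0$. Hence $Y=\mathcal M(0,D_\infty)^{-1}\Pi E$ is injective. It satisfies $Y=\Pi Y$ and $\Pi D_\infty^{-1}Y=\Pi E$. By (S.5) and (S.6),
$$\rho\bar\Theta\to E^\top Y=(\Pi E)^\top Y=Y^\top D_\infty^{-1}Y\succ0.\qquad∎$$

## C Small blocks: Proof of Theorem 5.1

Put $\lambda=N\rho$ and $\tau=K\rho$. For (6), we have
$$U_{(k)}=\eta J_{(k)}^\top(J_{(k)}J_{(k)}^\top+\lambda I)^{-1},\qquad\bar\Theta=\sum_k\Pi_k,\qquad\Pi_k=J_{(k)}J_{(k)}^\top(J_{(k)}J_{(k)}^\top+\lambda I)^{-1}.$$
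Since $\gamma_l/C\le a_k\le1$, both $\alpha$ and $1/\eta$ are of order $K$.

### C.1 Condition 2

Let $\Psi(Y)=Y^\top Z$ with $Z=(YY^\top+\lambda I)^{-1}$. Then $\|\Psi(Y)\|\le1/(2\sqrt\lambda)$. Its derivative in the direction $H$ is
$$(I-Y^\top ZY)H^\top Z-\Psi(Y)H\Psi(Y),$$
whose Frobenius norm is at most $2\|H\|_F/\lambda$. Summing squares over the blocks gives, for any partition and $\eta=O(1/K)$,
$$\|U\|\le\frac{\eta\sqrt K}{2\sqrt\lambda}\lesssim\tau^{-1/2},\qquad\|\Delta U\|_F\le\frac{2\eta}\lambda\|\Delta J\|_F\lesssim\tau^{-1}\|\Delta J\|_F.\tag{S.7}$$
By (7), Condition 2 holds with $\Lambda$ a constant multiple of $\tau^{-1/2}$.

### C.2 Condition 1

Since $\|\Pi_k\|\le1$, the irregular blocks contribute $o(K)$ to $\bar\Theta$. It suffices to fix a layer $l$ and prove, for the sum over its regular blocks, that
$$\sum_k(\Pi_k-a_kI)=o_P(K).\tag{S.8}$$

We use only the training inputs and abbreviate $d_i=d_{l,i}$ and $h_j=h_{l-1,j}$. If $l=1$, put $\tilde h_j=h_j$. For a block $k$ with tile $\mathcal I\times\mathcal T$, let
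$$Z_{k,n}=\sum_{i\in\mathcal I}d_i(x_n)d_i(x_n)^\top\in\mathbb R^{C\times C}.$$
Let $\Pi_k^\circ$ be the orthogonal projection onto the range of $\bigoplus_nZ_{k,n}$. Define $\tilde Z_{k,n}$ and $\tilde\Pi_k$ in the same way from the $\tilde d_i$.

For $s\in(0,1)$, call the block *good* if the following hold.

1. $\sum_{j\in\mathcal T}\tilde h_j\tilde h_j^\top\succeq4s|\mathcal T|I$, and all nonzero eigenvalues of all $\tilde Z_{k,n}$ are at least $4s|\mathcal I|$.
2. $\sum_{j\in\mathcal T}\|h_j-\tilde h_j\|^2\le s|\mathcal T|$ and $\sum_{i\in\mathcal I}\|d_i-\tilde d_i\|^2\le s^2|\mathcal I|$.
3. $\operatorname{rank}Z_{k,n}\le\operatorname{rank}\tilde Z_{k,n}$ for all $n$.

**Step 1: most blocks are good.** The vector $\tilde d_i(x_n)$ is $\phi'(\tilde u_i(x_n))$ times an independent, nondegenerate isotropic Gaussian in $\mathbb R^C$. Almost surely,
$$\operatorname{rank}\tilde Z_{k,n}=\min\big\{C,\ \#\{i\in\mathcal I:\phi'(\tilde u_i(x_n))\ne0\}\big\}.\tag{S.9}$$

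*Property 1.* Consider the least nonzero eigenvalue of $\tilde Z_{k,n}/|\mathcal I|$, taken to be $\infty$ for the zero matrix. It is positive for each $|\mathcal I|$, and tends to a positive constant as $|\mathcal I|\to\infty$.

Likewise, the least eigenvalue of $\sum_{\mathcal T}\tilde h_j\tilde h_j^\top/|\mathcal T|$ tends to $\lambda_{\min}(A_{l-1})>0$ as $|\mathcal T|\to\infty$. For analytic $\phi$, it is almost surely positive for each $|\mathcal T|\ge N$, by Lemma A.1. For $l=1$, it is a positive constant.

Thus property 1 fails with probability at most $\omega(s)+o(1)$, uniformly over the blocks, where $\omega(s)\to0$ as $s\to0$.

*Property 2.* The tiles are disjoint and have area at least $\kappa/K$. By (S.2),
$$\sum_k\Big(\frac{\sum_{\mathcal T}\|h_j-\tilde h_j\|^2}{|\mathcal T|}+\frac{\sum_{\mathcal I}\|d_i-\tilde d_i\|^2}{|\mathcal I|}\Big)\le\frac K{\kappa M_lM_{l-1}}\sum_{i,j}\big(\|h_j-\tilde h_j\|^2+\|d_i-\tilde d_i\|^2\big)=o_P(K).$$
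So only $o_P(K)$ blocks violate property 2.

*Property 3.* The set $O=\{\phi'\ne0\}$ is open, and $u_i(x_n)-\tilde u_i(x_n)\to0$. Hence $\Pr(\tilde u_i(x_n)\in O,\ u_i(x_n)\notin O)\to0$.

Also, $u_i(x_n)$ is a mixture of centered Gaussians whose variance tends to the positive variance of $\tilde u_i(x_n)$. So $\Pr(u_i(x_n)\in O)\to\gamma_l$. Together, these facts give $\Pr(u_i(x_n)\in O,\ \tilde u_i(x_n)\notin O)\to0$.

By (S.9), property 3 therefore fails with probability $o(1)$ when $|\mathcal I|\le p$, for any fixed $p$. When $|\mathcal I|>p$, it fails with probability at most $N\Pr(\mathrm{Binomial}(p,\gamma_l)<C)$. Letting $p$ grow shows that the failure probability is uniformly $o(1)$.

Altogether, the expected number of blocks that are not good is at most $(\omega(s)+o(1))K$.

**Step 2: on a good block, $\Pi_k$ is close to $\tilde\Pi_k$.** Perturbation of singular values gives $\sum_{\mathcal T}h_jh_j^\top\succeq s|\mathcal T|I$.

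The two $C\times|\mathcal I|$ matrices with columns $d_i(x_n)/\sqrt{|\mathcal I|}$ and $\tilde d_i(x_n)/\sqrt{|\mathcal I|}$ differ by at most $s$ in norm. The nonzero singular values of the second are at least $2\sqrt s$. With property 3, the ranks are therefore equal, and the nonzero eigenvalues of $Z_{k,n}$ are at least $s|\mathcal I|$. Since the projections have equal rank,
$$\|\Pi_k^\circ-\tilde\Pi_k\|=\|(I-\Pi_k^\circ)\tilde\Pi_k\|\le\frac s{2\sqrt s}\le\sqrt s.$$

Let $F_i$ be the $CN\times N$ block diagonal matrix with blocks $d_i(x_n)$. Then $\sum_{\mathcal I}F_iF_i^\top=\bigoplus_nZ_{k,n}$. By (1), every column of $J_{(k)}$, including any bias column, lies in the range of $\Pi_k^\circ$. Moreover,
$$J_{(k)}J_{(k)}^\top\succeq\frac{\sigma_w^2}{M_lM_{l-1}}\sum_{i\in\mathcal I}F_i\Big(\sum_{j\in\mathcal T}h_jh_j^\top\Big)F_i^\top\succeq\frac{\sigma_w^2s^2\kappa}K\,\Pi_k^\circ.$$
Consequently,
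$$\|\Pi_k-\tilde\Pi_k\|\le\frac{N\tau}{\sigma_w^2s^2\kappa}+\sqrt s.$$

Combine this with Step 1, and let first $M\to\infty$ and then $s\to0$. We obtain $\sum_k\|\Pi_k-\tilde\Pi_k\|=o_P(K)$.

**Step 3: averaging over units.** The law of $\tilde Z_{k,n}$ is invariant under orthogonal transformations of $\mathbb R^C$. The expected projection onto its range is therefore a multiple of $I_C$. Taking the trace and using (S.9) gives $\mathbb E\tilde\Pi_k=a_kI$.

Fix $p$. For blocks with $|\mathcal I|>p$, the quantity $\mathbb E\|\tilde\Pi_k-a_kI\|$ tends to zero as $p\to\infty$, uniformly, by (S.9).

A block with $|\mathcal I|\le p$ has $|\mathcal T|\ge\kappa M_lM_{l-1}/(pK)$. Each unit $i$ thus belongs to the set $\mathcal I$ of at most $pK/(\kappa M_l)$ such blocks. Blocks with disjoint sets $\mathcal I$ have independent $\tilde\Pi_k$. Each entry of the sum over these blocks therefore has variance $O(p^2K^2/M)$.

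Letting $M\to\infty$ and then $p\to\infty$ gives $\sum_k(\tilde\Pi_k-a_kI)=o_P(K)$. This proves (S.8), and hence $\bar\Theta/\alpha\to I$ and Condition 1. Theorem A.4 completes the proof. ∎

## D Optimality of the block size

### D.1 Two estimates

**Lemma D.1.** *Let $L\ge3$ and let $\phi$ be analytic. Fix $\omega\in(0,1/2)$ and $m$ inputs satisfying Assumption 2. There is $s>0$ with the following property. Take any deterministic sequence of partitions whose blocks have at most $m$ parameters, all from one unit. For large $M$, with probability at least $1-\omega$, all but $\omega K$ blocks satisfy*
$$\lambda_{\min}(J_{(k)}^\top J_{(k)})\ge s/K.$$
*The same bound holds after any further inputs are added.*

*Proof.* We have $P/m\le K\le P$, and $P$ is of order $M^2$. All but $O(M)$ blocks are tiles $\{i\}\times\mathcal T$ without a bias in layers $2,\dots,L-1$. Let $H$ be the $m\times|\mathcal T|$ matrix with columns $h_j$, $j\in\mathcal T$. By (1),
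$$\lambda_{\min}(J_{(k)}^\top J_{(k)})\ge\frac{\sigma_w^2}P\,\min_n\|d_i(x_n)\|^2\,\sigma_{\min}(H)^2.$$

By Lemma A.1, $\min_n\|\tilde d_i(x_n)\|$ and $\sigma_{\min}(\tilde H)$ are almost surely positive. They have only finitely many possible laws. Choose $a>0$, independently of the partition, so that both exceed $2a$ with probability at least $1-\omega^2/4$. By Markov's inequality, with probability at least $1-\omega/2$, this fails for at most $\omega K/2$ blocks.

By (S.2), only $o_P(M)$ units have $\|d_i-\tilde d_i\|>a$ or $\|h_j-\tilde h_j\|>a/\sqrt m$. They affect $o_P(M^2)$ blocks. On the remaining blocks the claim holds with $s=\sigma_w^2a^4/m$. Adding inputs can only increase $J_{(k)}^\top J_{(k)}$. ∎

The next inequality makes the lower bound uniform in the damping.

**Lemma D.2.** *Let $\beta_k,\mu_k\ge0$ for $k\le K$, with $\sum_k\beta_k\le\omega s$, where $s>0$ and $\omega\le1/2$. Suppose $\mu_k\ge s/K$ for all but $\omega K$ indices. Then for every $\lambda>0$,*
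$$\sum_k\min\Big\{1,\frac{\beta_k}{\mu_k+\lambda}\Big\}\le8\omega\sum_k\frac{\mu_k}{\mu_k+\lambda}.$$

*Proof.* If $\lambda\le s/K$, the left side is at most $2\omega K$, and the sum on the right is at least $K/4$. If $\lambda>s/K$, the left side is at most $\omega s/\lambda$, and the sum on the right is at least $s/(4\lambda)$. ∎

### D.2 Proof of Theorem 5.4

It suffices to treat $\lambda=N\rho>0$, since the case $\rho=0$ follows by a limit. By Lemma B.1 for whole layers, $J_0J_0^\top$ tends to $\sum_l(B_l\odot Q_l)\otimes I_C$. This limit depends continuously on the inputs. Let $\omega>0$ be small.

**(a)** Fix $x_1$, and take $s$ from Lemma D.1 with $m=1$. Let $\Gamma$ be the orthogonal projection onto the $C$-dimensional space $\mathbf 1_N\otimes\mathbb R^C$. The limit of $\operatorname{tr}((I-\Gamma)J_0J_0^\top)$ vanishes when all inputs equal $x_1$. Choose distinct $x_2,\dots,x_N$ so close to $x_1$ that this limit is below $\omega s$.

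Let $v_1,\dots,v_P$ be the columns of $J_0$, and put
$$Y=\sum_{p=1}^P\frac{v_pv_p^\top}{\|v_p\|^2+\lambda}.$$
For large $M$, with probability at least $1-2\omega$, Lemma D.2 applies to $\beta_p=\|(I-\Gamma)v_p\|^2$ and $\mu_p=\|v_p\|^2$. On this event,
$$\operatorname{tr}(\Gamma Y)\ge(1-8\omega)\operatorname{tr}Y\qquad\text{for all }\lambda>0.$$
The event does not involve a partition.

Now take any partition with blocks of size at most $b$. If parameter $p$ lies in block $k$, then $J_{(k)}J_{(k)}^\top\succeq v_pv_p^\top$. Since inversion reverses the matrix order,
$$\Pi_k\succeq\frac{v_pv_p^\top}{\|v_p\|^2+\lambda},\qquad\operatorname{tr}\Pi_k=\sum_{p\in k}v_p^\top(J_{(k)}J_{(k)}^\top+\lambda I)^{-1}v_p\le\sum_{p\in k}\frac{\|v_p\|^2}{\|v_p\|^2+\lambda}.$$
Thus $\bar\Theta\succeq Y/b$ and $\operatorname{tr}\bar\Theta\le\operatorname{tr}Y$. It follows that
$$C\lambda_{\max}(\bar\Theta)\ge\operatorname{tr}(\Gamma\bar\Theta)\ge\frac{1-8\omega}b\operatorname{tr}Y,$$
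$$C(N-1)\lambda_{\min}(\bar\Theta)\le\operatorname{tr}((I-\Gamma)\bar\Theta)\le\frac{b-1+8\omega}b\operatorname{tr}Y.$$
Dividing and taking $\omega$ small proves (a).

**(b)** Fix $x_1,\dots,x_{N-1}$ satisfying Assumption 2, and take $s$ from Lemma D.1 with $m=N-1$. Let $v\in\mathbb R^{CN}$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at the first output of $x_1$ and of $x_N$, and zeros elsewhere. Choose a new input $x_N$ so close to $x_1$ that the limit of $\|J_0^\top v\|^2$ is below $\omega s$. This choice does not depend on the partition.

Put $\beta_k=\|J_{(k)}^\top v\|^2$ and $\mu_k=\lambda_{\min}(J_{(k)}^\top J_{(k)})$. Since $\Pi_k=J_{(k)}(J_{(k)}^\top J_{(k)}+\lambda I)^{-1}J_{(k)}^\top$,
$$v^\top\Pi_kv\le\min\Big\{1,\frac{\beta_k}{\mu_k+\lambda}\Big\},\qquad\operatorname{tr}\Pi_k\ge\frac{\mu_k}{\mu_k+\lambda}.$$
For large $M$, with probability at least $1-2\omega$, Lemmas D.1 and D.2 give, for all $\lambda>0$,
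$$\lambda_{\min}(\bar\Theta)\le v^\top\bar\Theta v\le8\omega\operatorname{tr}\bar\Theta\le8\omega CN\,\lambda_{\max}(\bar\Theta).$$
Taking $\omega\le\varepsilon/(8CN)$ proves (b). ∎
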